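# The complexity of exact steepest descent for the spherical cluster model

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical cluster model summarizes $n$ points of $\mathbb R^d$ by a center that minimizes a strongly convex, non smooth function depending on a parameter $\eta$. Cazals, Commaret and Goldenberg compute this center by exact steepest descent in an arrangement of spheres, and leave the number of steps open. We prove three results.

First, the number of steps is always bounded. For $d\ge n$ and every fixed $\eta$, its worst case is $2^{\Theta(n)}$, even from the center of mass. Second, inverse polynomial Gaussian noise brings the expected number of steps down to $n^{O(\sqrt d)}$, for all starting points at once. Third, in the high dimensional regime $d\ge 2n$, the smoothed complexity from the worst starting point is $\exp(n^{1/3+o(1)})$, so it is neither polynomial nor exponential. This last upper bound concerns runs with an inverse polynomial transversality margin. Without any such condition, the same exponent gives the number of pieces of the subgradient flow of the hinge loss.

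## 1 Introduction

**Spherical clusters.** Wang, Ding and Li [2] describe a compact cluster by a sphere whose squared radius is a fraction $\eta$ of the variance about its center. Only the points outside the sphere are charged. Cazals, Commaret and Goldenberg [1] proved that the best center is unique and designed an exact solver for it. The solver starts at the center of mass and follows steepest descent directions through the cells of an arrangement of $n$ spheres. It is very fast on their high dimensional data sets, all of which have $d\ge 2n$.

The guarantee in [1] only covers a neighborhood of the optimum. The authors suggest that polynomially many steps may suffice when the computation stays local, and compare their situation to that of the simplex method. They ask for the complexity of the solver as a function of $\eta$.

**Pivoting methods and smoothed analysis.** Exponential worst cases are known for the simplex method [3], for the gravitational method of linear programming [4], and for Wolfe's minimum norm point algorithm [5]. Smoothed analysis [6] explains why such instances are rarely met: after a small Gaussian perturbation, the shadow vertex simplex method is polynomial (see [7] for recent bounds). Polynomial or quasi-polynomial smoothed bounds from the worst initial state hold for $k$-means [8] and for local max-cut [9, 10]. Frank–Wolfe methods over a simplex are treated in [11]. On the negative side, Michel and Scott [12] proved a superpolynomial smoothed lower bound for 3-FLIP local search. We know of no published smoothed bound on the number of cells crossed by exact steepest descent.

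**Contributions.** We bound the length of every run, and show that the worst case is exponential for each $\eta$ (Theorem 1). We then prove a subexponential smoothed bound in all dimensions (Theorem 2).

Our main result determines the exponent in high dimension (Theorems 3 and 4). It lies between $n^{1/3}$ and $(n\log n)^{1/3}$, whatever the value of $\eta$. So the solver, unlike the shadow vertex method, is not made polynomial by noise. The same holds for the subgradient flow of the hinge loss (Theorem 5).

The proofs are collected in the Supporting Information.

## 2 The spherical cluster model and its exact solver

### 2.1 Notations

Let $X=(x_1,\dots,x_n)$ be $n\ge3$ points of $\mathbb R^d$, not all equal. Let $\bar x$ be their mean and $V=\frac1n\sum_j\|x_j-\bar x\|^2$. For $0<\eta<1-1/n$ put $\theta=\eta n/(n-1)\in(0,1)$. The center of the model minimizes
$$c\mapsto\sum_i\max\Big(0,\ \|x_i-c\|^2-\frac\theta n\sum_j\|x_j-c\|^2\Big).$$

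For $y\in\mathbb R^d$ write $\hat y=\bar x+(y-\bar x)/(1-\theta)$. Put $R_i^2=\theta\|x_i-\bar x\|^2+\theta(1-\theta)V$. Expanding the squares gives
$$f_i(y):=\frac{1-\theta}2\Big(\|x_i-\hat y\|^2-\frac\theta n\sum_j\|x_j-\hat y\|^2\Big)=\frac12\big(\|y-x_i\|^2-R_i^2\big).\tag{1}$$

We work with $F=\sum_i\max(0,f_i)$. It differs from the objective by a constant factor and a homothety centered at $\bar x$, neither of which affects the solver. Since $\sum_if_i>0$, some $f_i$ is positive at every point.

### 2.2 Multipliers, patterns and runs

Let $I^0(y)=\{i:f_i(y)=0\}$. The *multipliers* at $y$ form the set
$$\mathcal M(y)=\{\lambda\in[0,1]^n:\ \lambda_i=1\text{ if }f_i(y)>0,\ \ \lambda_i=0\text{ if }f_i(y)<0\}.$$
The subgradients of $F$ at $y$ are the vectors $g(\lambda,y)=\sum_i\lambda_i(y-x_i)$ with $\lambda\in\mathcal M(y)$.

An index $i$ is *free* for $\lambda$ if $0<\lambda_i<1$, and *bound* otherwise. The *pattern* of $\lambda$ labels each index $0$, $1$ or free.

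A point $y$ is *transverse* if the vectors $y-x_i$, $i\in I^0(y)$, are linearly independent. It is *$\rho$-transverse* if moreover it lies at distance at least $\rho$ from the affine hull of these $x_i$. This distance is the radius of the intersection of the spheres through $y$.

**Definition 1 (Step of the solver of [1]).** At a transverse point $y_t$, let $\lambda_t$ minimize $\|g(\cdot,y_t)\|$ over $\mathcal M(y_t)$, and put $g_t=g(\lambda_t,y_t)$. If $g_t=0$, stop. Otherwise define:

- the cell $\mathcal C_t$, where $f_i$ is negative, zero or positive according as $i$ is labelled $0$, free or $1$;
- the intersection $\Sigma_t$ of the spheres with a free index, or $\mathbb R^d$ if there is none;
- the *target*, which minimizes $\sum_{\lambda_{t,i}=1}f_i$ on $\Sigma_t$;
- the *arc*, which is the segment or geodesic of $\Sigma_t$ from $y_t$ to the target.

If the target lies in $\mathcal C_t$, it is $y_{t+1}$. Otherwise $y_{t+1}$ is the first point at which the arc leaves $\mathcal C_t$.

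As in [1], arithmetic is exact and the solver is defined in general position. A *run* is a sequence of steps in which all points are transverse and every arc that is followed begins by entering its cell. A run need not end at the optimum.

**Definition 2 (Step counts).** $T(X)$ is the largest number of steps of a run. $T_\rho(X)$ is the same for runs whose points are all $\rho$-transverse. $T_{\rm warm}(X)$ is the same for runs starting at $\bar x$.

### 2.3 Perturbation model

A *$\sigma$-perturbed instance*, with $0<\sigma\le1$, is obtained from $n$ arbitrary base points in the unit ball by adding independent $\mathcal N(0,\sigma^2I_d)$ vectors. We put
$$H=\min(n,\ d\log n),\qquad L=\frac{nd}{\sigma(1-\theta)}.$$
The constants in the upper bounds are absolute. Those in the lower bounds may depend on $\eta$.

## 3 Complexity of the exact solver

### 3.1 Worst case

**Theorem 1.**

(a) Every instance satisfies $T(X)\le e^{O(H)}$.

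(b) Fix $\eta\in(0,1)$. If $\min(n,d)$ is large enough, some instance satisfies $T_{\rm warm}(X)\ge 2^{\Omega(\min(n,d))}$.

### 3.2 Smoothed complexity

**Theorem 2 (All dimensions).** Every $\sigma$-perturbed instance satisfies
$$\mathbb E\,T(X)\le L^{O(1)}\exp\big(O(\sqrt{H\log n})\big)\le L^{O(1)}n^{O(\sqrt d)}.$$

**Theorem 3 (High dimension).** If $d\ge2n$ and $0<\rho\le1$, every $\sigma$-perturbed instance satisfies
$$\mathbb E\,T_\rho(X)\le (L/\rho)^{O(1)}\exp\big(O((n\log n)^{1/3})\big).$$

**Theorem 4 (Lower bound).** Fix $\eta\in(0,1)$. There are $c,C>0$ such that the following holds when $\min(n,d)$ is large enough and $\sigma\le n^{-C}d^{-1/2}$. For suitable base points, with probability at least $0.9$, both of these statements are true:

(a) $T_\rho(X)\ge\exp(c\min(n,d)^{1/3})$ for $\rho=n^{-2}$.

(b) One point of $X$ can be moved by at most $1/n$ so that $T_{\rm warm}\ge\exp(c\min(n,d)^{1/3})$.

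Suppose that $2n\le d\le n^{O(1)}$, that $\rho=n^{-2}$, and that $\sigma$ is a small enough inverse polynomial. Then Theorems 3 and 4 give
$$\exp\big(\Omega(n^{1/3})\big)\ \le\ \sup_{\text{base points}}\mathbb E\,T_\rho(X)\ \le\ \exp\big(O((n\log n)^{1/3})\big).$$

### 3.3 Hyperplanes

Let $T_{\rm hinge}(X)$ be the largest number of segments of a trajectory of the subgradient flow of $y\mapsto\sum_i\max(0,1-\langle x_i,y\rangle)$.

**Theorem 5.** Let $d\ge2n$. Every $\sigma$-perturbed instance satisfies
$$\mathbb E\,T_{\rm hinge}(X)\le(nd/\sigma)^{O(1)}\exp\big(O((n\log n)^{1/3})\big).$$
For large $n$ and $\sigma\le n^{-C}d^{-1/2}$, suitable base points give $T_{\rm hinge}(X)\ge\exp(cn^{1/3})$ with probability at least $0.9$.

### 3.4 Discussion: origin of the exponent

**Lower bound.** We build a $k$-bit counter from $2k+1$ spheres. It works as long as about $k^2$ angles are correct to about $k$ bits. Noise destroys this precision. However, the starting point decides on which additional spheres the trajectory slides, and this choice shifts the effective angles. It supplies about $n$ bits, enough to repair the counter when $k^3\approx n$. Restoring a fine gadget after the noise through a random subset sum is an idea of Michel and Scott [12]. Our second moment computation follows those for number and vector balancing [13, 14].

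**Upper bounds.** As in [8, 9, 10], we study windows of steps in which a potential hardly decreases. Our potential is the squared speed. For spheres, it depends only on the pattern and on the value of $F$.

A window with $2^k$ steps forces about $k$ coincidences of $k$ bits each, up to logarithms. A union bound over patterns then gives $k^2\lesssim H$. For Theorem 3 we find about $k$ such groups of coincidences, each depending on a data point that the earlier ones did not use. This gives $k^3\lesssim n$.

## 4 Outlook

The value of $\eta$ has no influence on the exponents above. Three questions remain open.

First, Theorem 4 chooses the starting point, or one data point, after seeing the noise. We do not know whether $\mathbb E\,T_{\rm warm}$ is polynomial when nothing is chosen after the noise. Second, we do not know whether the margin $\rho$ is needed in Theorem 3. Third, when $d<2n$ our bounds leave the exponent between $1/3$ and $1/2$.

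---

# Supporting Information

Section A proves termination, Section B the smoothed upper bounds, and Section C the lower bounds. Section D treats the hinge loss.

## A Energy and termination

Put $K_{ij}=\frac12(R_i^2+R_j^2-\|x_i-x_j\|^2)$. For every $y$,
$$\langle y-x_i,y-x_j\rangle=K_{ij}+f_i(y)+f_j(y).\tag{2}$$
For $\lambda\in\mathbb R^n$ and $\varphi\in\mathbb R$, write $\Lambda=\sum_i\lambda_i$ and $w(\lambda,\varphi)=K\lambda+\varphi\mathbf 1$. If $\lambda\in\mathcal M(y)$, then $\Lambda\ge1$ and $\sum_i\lambda_if_i(y)=F(y)$. Hence
$$\|g(\lambda,y)\|^2=\lambda^TK\lambda+2\Lambda F(y),\qquad\langle y-x_i,g(\lambda,y)\rangle=w_i(\lambda,F(y))+\Lambda f_i(y).\tag{3}$$

Along a run, put $F_t=F(y_t)$, $w_t=w(\lambda_t,F_t)$ and $E_t=\|g_t\|^2$. By optimality of $\lambda_t$, we have $w_{t,i}=0$ for every free $i$.

**Lemma 1.** Let $y$ lie on the arc of step $t$ and in the closure of $\mathcal C_t$. Then every vector with the pattern of $\lambda_t$ lies in $\mathcal M(y)$, and $F_t-F(y)\ge\frac12\|y_t-y\|^2$. Moreover, at most $2n$ consecutive steps have the same pattern.

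*Proof.* The first claim follows from the definitions.

Put $c=\sum_i\lambda_{t,i}x_i/\Lambda_t$. Then $\sum_i\lambda_{t,i}f_i=\frac{\Lambda_t}2\|\cdot-c\|^2+\text{const}$, and this function equals $F$ on the closure of $\mathcal C_t$. The target is the point of $\Sigma_t$ nearest to $c$. For the inequality it suffices to show $\langle y-y_t,y-c\rangle\le0$. This is clear if $\Sigma_t=\mathbb R^d$.

Otherwise $y_t-c=g_t/\Lambda_t$ is tangent to $\Sigma_t$. In the plane of the arc we may write $y_t=(R,0)$, $c=(R,R\tan\psi)$ and $y=R(\cos\phi,\sin\phi)$, with $0\le\phi\le\psi<\pi/2$. The inner product equals $R^2\sin\phi\,(2\tan\frac\phi2-\tan\psi)\le0$.

Consecutive steps with one pattern follow one arc. If the target lies in the cell, there is only one such step. Otherwise each step ends on a sphere that does not contain the arc, and such a sphere meets the arc at most twice. ∎

Given a run, discard its first and last points, and keep the first point of each maximal block with a constant pattern. We call the result, renumbered, a *reduced run*. Its points lie on spheres and its consecutive patterns differ. The first two claims of Lemma 1 apply to consecutive points. It suffices to bound reduced runs, at the cost of a factor $O(n)$.

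**Lemma 2 (Energy).** In a reduced run, put $\delta_t=\lambda_t-\lambda_{t+1}$. Then $\delta_t$ is supported on $I^0(y_{t+1})$, we have $w_{t+1,i}\,\delta_{t,i}\ge0$ for all $i$, and
$$E_t-E_{t+1}=2\Lambda_t(F_t-F_{t+1})+2\langle w_{t+1},\delta_t\rangle+\|g(\delta_t,y_{t+1})\|^2.\tag{4}$$
In particular, $\|y_t-y_{t+1}\|$ and $\|g_t-g_{t+1}\|$ are at most $(n+1)\sqrt{E_t-E_{t+1}}$.

*Proof.* Both $\lambda_t$ and $\lambda_{t+1}$ lie in the box $\mathcal M(y_{t+1})$. The sign conditions are the optimality conditions of $\lambda_{t+1}$ on this box. Expanding (3) gives (4), since $\delta_t^TK\delta_t=\|g(\delta_t,y_{t+1})\|^2$ by (2). The last claim follows from Lemma 1 and $g_t-g_{t+1}=\Lambda_t(y_t-y_{t+1})+g(\delta_t,y_{t+1})$. ∎

Call a pattern *admissible* if it is the pattern of a multiplier at a transverse point. Let $P$ be admissible, with free set $S$. By (2), $K_{SS}$ is positive definite. So for each $\varphi$ there is a unique vector $\lambda^P(\varphi)$ that agrees with $P$ off $S$ and has $w(\lambda^P(\varphi),\varphi)=0$ on $S$. It is affine in $\varphi$. If $P_t$ is the pattern at time $t$, then $\lambda_t=\lambda^{P_t}(F_t)$.

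**Lemma 3.** If consecutive points of a reduced run use $N$ distinct patterns, there are at most $5N^3$ of these points.

*Proof.* Let $Q_P(\varphi)$ be the value of $\lambda^TK\lambda+2\Lambda\varphi$ at $\lambda^P(\varphi)$. It is a polynomial of degree at most two. Call a number *critical* in two cases:

- it is an endpoint of the interval on which $\lambda^P(\varphi)$ has pattern $P$;
- it is an isolated root of some $Q_P-Q_{P'}$.

There are at most $2N^2$ critical numbers. Since $F_t$ decreases strictly, at most $4N^2$ of the intervals $[F_{t+1},F_t]$ contain one.

For every other $t$, the vector $\lambda^{P_t}(F_{t+1})$ has pattern $P_t$. So it lies in $\mathcal M(y_{t+1})$ and differs from the unique minimizer $\lambda_{t+1}$. By (3), $Q_{P_{t+1}}(F_{t+1})<Q_{P_t}(F_{t+1})$. The order of the $Q_P$ is constant between critical numbers. Hence no pattern repeats within any of the at most $4N^2+1$ remaining blocks. ∎

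**Proof of Theorem 1(a).** There are at most $3^n$ patterns. By (1), the signs of the $f_i(y)$ are those of $\|x_i\|^2-2\langle a,x_i\rangle+a_0$ for some $(a,a_0)\in\mathbb R^{d+1}$. An arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$ has at most $(2n+1)^{d+1}$ faces. At a transverse point at most $d$ signs vanish, and each allows three labels. So there are $e^{O(H)}$ admissible patterns, and Lemma 3 concludes. ∎

## B Smoothed upper bounds

We write $\mathrm{poly}$ for any quantity $L^{O(1)}$. Let $e^{C_0H}$ be the bound of Theorem 1(a). An event is *negligible* if its probability is at most $e^{-C_0H}$. A bounded number of negligible events contributes $O(1)$ to the expectations, so we may discard them.

Outside a negligible event, all $\|x_i\|\le\mathrm{poly}$. Then $\|K\|$, $\|y_t\|$, $F_t$ and $E_t$ are at most $\mathrm{poly}$ in every reduced run.

### B.1 All dimensions

**Lemma 4 (Few grazing spheres).** For each integer $\kappa\ge20$ there is $\delta(\kappa)=e^{-O(H/\kappa)}/\mathrm{poly}$ such that the following holds outside a negligible event. Let $P$ be admissible and $\varphi\in\mathbb R$. Suppose that $\lambda=\lambda^P(\varphi)$ lies in $[-1,2]^n$ and has $\Lambda\ge1/2$. Then fewer than $\kappa$ bound indices of $P$ satisfy $|w_i(\lambda,\varphi)|\le\delta(\kappa)$.

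*Proof.* Write $\delta=\delta(\kappa)$ and $c=\sum_i\lambda_ix_i/\Lambda$. By (2) at $y=c$ and by (1),
$$w_i-w_j=\Lambda\big(f_j(c)-f_i(c)\big)=\tfrac12\Lambda(1-\theta)\big(\|x_j-\hat c\|^2-\|x_i-\hat c\|^2\big).$$
So $\hat c$ is equidistant from the free points. Also, $c$ lies in the affine hull of the free points and of the mean $\bar x_P$ of the points labelled $1$. The free points are affinely independent, so these conditions confine $c$ to an affine space $\ell_P$ of dimension at most one.

If the conclusion fails, there is a set $D$ of $\lceil\kappa/2\rceil$ bound indices with a common label, for which the numbers $\|x_i-\hat c\|^2$ agree up to $\mathrm{poly}\cdot\delta$.

Fix $D$ and its label. Condition on the points outside $D$ and on $\sum_{i\in D}x_i$. By the count in the proof of Theorem 1(a), the restriction of $P$ to the complement of $D$ ranges over a known family of size $e^{O(H)}$. For each member, $\bar x$, $\bar x_P$ and $\ell_P$ are known. The center $\hat c$ and the squared radius are bounded by $\mathrm{poly}$, so we may round them to one of $\mathrm{poly}/\delta^2$ pairs.

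Now reveal the points of $D$ one at a time. Each but the last is Gaussian with covariance $\sigma'^2I$, where $\sigma'^2\ge\sigma^2/2$. Fixing all its coordinates but one shows that it falls in the prescribed shell with probability at most $\mathrm{poly}\sqrt\delta$. Since $|D|\ge10$, the failure probability is at most
$$2n^{|D|}e^{O(H)}\,\mathrm{poly}\,\delta^{-2}\,(\mathrm{poly}\sqrt\delta)^{|D|-1}\le e^{O(H)}(\mathrm{poly}\cdot\delta^{1/4})^{|D|}.$$
This is negligible for a $\delta$ of the stated form. ∎

A *window* $W$ is an interval of times of a reduced run. Let $\epsilon(W)$ be the drop of $E_t$ across it. Let $U(W)$ be the set of indices that are free at some time of $W$ or change label in $W$. Call $W$ *quiet* if
$$|W|\,\epsilon(W)\le\delta(\kappa)^2/L^{C},$$
where $C$ is a large absolute constant.

**Lemma 5.** If all quiet windows have fewer than $M$ points, every reduced run has at most $\mathrm{poly}\cdot M^2/\delta(\kappa)^2$ points. At each time of a quiet window $W$, fewer than $\kappa$ indices of $U(W)$ are bound.

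*Proof.* Cut a run with $N\ge M$ points into windows of $M$ points. One of them has $\epsilon(W)\le\mathrm{poly}\cdot M/N$. This gives the first claim.

Let $i\in U(W)$. There is $s\in W$ with $f_i(y_s)=0$ and $|w_{s,i}|\le\epsilon(W)$. This is clear if $i$ is ever free. Otherwise its label jumps between $0$ and $1$, and (4) applies. By Lemma 2 and Cauchy–Schwarz, $y_t$ and $g_t$ vary by at most $\mathrm{poly}\sqrt{|W|\epsilon(W)}$ on $W$. So (3) gives $|w_{t,i}|\le\delta(\kappa)$ for all $t\in W$, and Lemma 4 concludes. ∎

**Proof of Theorem 2.** The labels outside $U(W)$ are constant, so a quiet window uses at most $(2n+1)^\kappa$ patterns. By Lemma 3 it has $n^{O(\kappa)}$ points. By Lemma 5, reduced runs have at most $\mathrm{poly}\cdot n^{O(\kappa)}e^{O(H/\kappa)}$ points. Take $\kappa=20+\lceil\sqrt{H/\log n}\,\rceil$. ∎

### B.2 High dimension

Now $d\ge2n$, so $H=n$. Runs are $\rho$-transverse, and we replace $L$ by $L/\rho$ throughout. By Theorem 1(a) we may assume that $n$ is large.

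**Conditioning.** The distance from $x_i$ to the span of the other points is the norm of a Gaussian vector of dimension at least $n$. It is below $\epsilon$ with probability at most $(\epsilon/\sigma)^n$. So outside a negligible event, $\|\sum_iu_ix_i\|\ge\|u\|/\mathrm{poly}$ for all $u\in\mathbb R^n$.

If $u$ is supported on $I^0(y_t)$, transversality also gives $\|g(u,y_t)\|\ge\rho\,|\sum_iu_i|$. Combining the two bounds,
$$u^TKu=\|g(u,y_t)\|^2\ge\|u\|^2/\mathrm{poly}\qquad\text{for }u\text{ supported on }I^0(y_t).\tag{5}$$

**Parameters.** For large absolute constants $C_1,C_2$, put
$$k=\lceil C_1(n\log n)^{1/3}\rceil,\qquad\kappa=\lceil n/k\rceil,\qquad r=\lceil k/\log n\rceil,\qquad\Gamma=L^{C_2}e^k.$$
Then $1/\delta(\kappa)\le\mathrm{poly}\cdot e^{O(k)}$. By Lemma 5 it suffices to show that a quiet window $W$ has at most $\mathrm{poly}\cdot e^{O(k)}$ points.

**Defects.** By (4) and (5), $\lambda_t$ varies by less than $1/4$ on $W$. Let $b\in\{0,1\}^n$ be a vertex nearest to its first value, and put $\xi_{t,j}=|\lambda_{t,j}-b_j|$. Then $j$ is bound at time $t$ exactly when $\xi_{t,j}=0$.

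The *defect* of $j$ at time $t$ is $\xi_{t,j}+|w_{t,j}|$. One of the two terms always vanishes. Let $\nu_t$ be the $k$-th smallest defect, $D_t$ a set of $k$ indices with defect at most $\nu_t$, and $S_t$ the free set.

For $A\subset S_t$, let $\lambda^A(\varphi)$ be the vector $\lambda^P(\varphi)$ for the admissible pattern that is free on $A$ and equals $b$ elsewhere. Put $w^A(\varphi)=w(\lambda^A(\varphi),\varphi)$. By (5), these affine maps have coefficients at most $\mathrm{poly}$. The vector $K(\lambda_t-\lambda^A(F_t))$ vanishes on $A$, so (5) also gives
$$\|\lambda_t-\lambda^A(F_t)\|\le\mathrm{poly}\cdot\max_{j\notin A}\xi_{t,j}.\tag{6}$$

Taking $A=S_t\setminus D_t$ shows that $|w^A_i(F_t)|\le\mathrm{poly}\cdot\nu_t$ for $i\in D_t$. Lemma 4 with parameter $20$ therefore yields
$$\nu_*\le\nu_t\le\mathrm{poly},\qquad\text{where }\nu_*=e^{-O(n)}/\mathrm{poly}.\tag{7}$$

A *ladder* of length $s$ is a list of *rungs* $(t_1,j_1),\dots,(t_s,j_s)$ such that
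$$\xi_{t_l,j_l}>\Gamma^2\nu_{t_l},\qquad\xi_{t_l,j_p}\le\Gamma\nu_{t_l}\quad\text{for }p>l.$$
The times may come in any order. The indices $j_l$ are necessarily distinct.

**Lemma 6.** Outside a negligible event, no quiet window contains a ladder of length $2r$.

*Proof.* Keep $r$ rungs with the same value of $b_{j_l}$, and renumber them. For the rung $(t,j_l)$ put
$$Z_l=(S_t\cup D_t)\setminus\{j_l,\dots,j_r\},\qquad Y_l=Z_l\setminus D_t.$$
Let $h_i=\frac12(\theta\|x_i-\bar x\|^2-\|x_i\|^2)$. The definition of $K$ gives
$$w_{t,i}=\Big\langle x_i,\sum_j\lambda_{t,j}x_j\Big\rangle+\Lambda_th_i+(\text{a term independent of }i).$$

Outside $Y_l\cup\{j_l\}$, the coordinates of $\lambda_t-b$ are at most $\Gamma\nu_t$ in absolute value. Also $|w_{t,i}|\le\nu_t$ for $i\in Z_l$. Dividing by $\xi_{t,j_l}>\Gamma^2\nu_t$, we obtain the following statement.

$(*)$ The vector $(\langle x_i,x_{j_l}\rangle)_{i\in Z_l}$ lies within $\mathrm{poly}/\Gamma$ of the subspace $\mathcal V_l\subset\mathbb R^{Z_l}$ spanned by
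$$\mathbf 1,\qquad(h_i)_i,\qquad\Big(\big\langle x_i,\textstyle\sum_jb_jx_j\big\rangle\Big)_i,\qquad(\langle x_i,x_j\rangle)_i\ \text{ for }j\in Y_l.$$

The codimension of $\mathcal V_l$ is at least $k-r-3\ge k/2$.

Fix $b$ and the triples $(j_l,S_{t_l},D_{t_l})$. Condition on $\sum_lx_{j_l}$ and on all other points. This determines $\bar x$ and $\sum_jb_jx_j$. Reveal $x_{j_1},\dots,x_{j_{r-1}}$ in this order.

Before $x_{j_l}$ is revealed, the points indexed by $Z_l$ and the space $\mathcal V_l$ are known. We may assume that these points have least singular value at least $1/\mathrm{poly}$. The conditional covariance of $x_{j_l}$ is at least $\frac12\sigma^2I$. So the vector in $(*)$ is Gaussian with covariance at least $I/\mathrm{poly}$. Hence $(*)$ has conditional probability at most $(\mathrm{poly}/\Gamma)^{k/2}\le e^{-k^2/2}$.

There are at most $4^n$ choices of $b$ and $U(W)$. By Lemma 5, each $S_{t_l}$ omits fewer than $\kappa$ elements of $U(W)$. So each triple has at most $(n+1)^{1+\kappa+k}\le e^{k^2/8}$ values. The total probability is at most
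$$4^n\,e^{rk^2/8-(r-1)k^2/2}\le4^ne^{-rk^2/4}\le 4^ne^{-C_1^3n/4},$$
which is negligible for large $C_1$. ∎

Call $A$ an *anchor* of time $t$ if
$$\{j:\xi_{t,j}>\Gamma^2\nu_t\}\subset A\subset\{j:\xi_{t,j}>\Gamma\nu_t\}.$$
The next lemma is a variant of the standard count of set systems without long ladders.

**Lemma 7.** If a set of times has no ladder of length $s\ge1$, some family of at most $(n+1)^{s-1}$ sets contains an anchor of each of these times.

*Proof.* Let $A$ be the union of the sets $\{j:\xi_{t,j}>\Gamma^2\nu_t\}$. If $s=1$, then $A$ is empty and is an anchor of every time.

In general, $A$ is an anchor of $t$ unless $\xi_{t,j}\le\Gamma\nu_t$ for some $j\in A$. For fixed $j\in A$, the times with this property have no ladder of length $s-1$, since we could append a last rung with index $j$. Induction gives at most $1+n(n+1)^{s-2}$ sets. ∎

It remains to show that no anchor is visited too often. Put $m_0=5\cdot8^k$. By Lemma 3, any $m_0+1$ consecutive points of $W$ use more than $2^k$ patterns. So more than $k$ indices change label among them.

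**Lemma 8.** Let $M\ge\Gamma^4$ and $\epsilon=1/(L^{C_3}M^2)$, with $C_3$ a large absolute constant. Let $A$ be an anchor, and let $W'\subset W$ be a window of $M$ points. Suppose that each coordinate $\phi$ of $\lambda^A-b$ and of $w^A$ satisfies
$$|\phi(F_s)-\phi(F_t)|\le\epsilon\,(|\phi(F_t)|+\nu_*)\qquad\text{for all }s,t\in W'.\tag{8}$$
Then for every $\nu\ge\nu_*$, at most $\mathrm{poly}\cdot m_0^2\Gamma^4$ times $t\in W'$ have anchor $A$ and satisfy $\nu\le\nu_t<2\nu$.

*Proof.* Let $a$ and $a'$ be the first and last such times. For $t\in[a,a']$ put
$$e_t=\lambda_t-\lambda^A(F_t),\qquad\text{so that}\qquad w_t=w^A(F_t)+Ke_t.$$
Put also $u_t=e_t-e_{t+1}$, $\mathcal D=\sum_{a\le t<a'}\|u_t\|^2$ and $\Delta=\nu+\max_t\|e_t\|$.

Let $J$ consist of the indices in $A$ that are bound at some time of $[a,a']$, and of the indices outside $A$ that are free at some such time. For $j\in J$, one of the functions $\lambda^A_j-b_j$ and $w^A_j$ vanishes identically. The other is at most $\mathrm{poly}\cdot\Delta$ in absolute value at some $F_t$. By (8),
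$$\lambda^A_j(F_t)\text{ and }w^A_j(F_t)\text{ vary by at most }\mathrm{poly}\cdot\epsilon\Delta\text{ on }[a,a'],\qquad j\in J.\tag{9}$$

*Upper bound on $\mathcal D$.* Put $\Phi(e)=e^TKe+2\langle w^A(F_a),e\rangle$. Then
$$\Phi(e_t)-\Phi(e_{t+1})=u_t^TKu_t+2\langle Ke_{t+1}+w^A(F_a),\,u_t\rangle.$$

Consider the inner product. For $j\in A\setminus J$ its first factor vanishes, and for $j\notin A\cup J$ its second factor vanishes. For $j\in J$, both factors are at most $\mathrm{poly}\cdot\Delta$. By (9) they are within $\mathrm{poly}\cdot\epsilon\Delta$ of $w_{t+1,j}$ and $\delta_{t,j}$. So by Lemma 2 the inner product is at least $-\mathrm{poly}\cdot\epsilon\Delta^2$.

Next, if $j\notin I^0(y_{t+1})$, then $\delta_{t,j}=0$ and $j$ is bound. So $u_{t,j}=0$ or $j\in J$, and in both cases $|u_{t,j}|\le\mathrm{poly}\cdot\epsilon\Delta$. By (5),
$$u_t^TKu_t\ge\|u_t\|^2/\mathrm{poly}-\mathrm{poly}\cdot\epsilon\Delta^2.$$

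For $t\in\{a,a'\}$, (6) gives $\|e_t\|\le\mathrm{poly}\cdot\Gamma^2\nu$. Only indices $j\notin A$ that are free at time $t$ contribute to $\langle w^A(F_a),e_t\rangle$. For these, $w^A_j(F_t)=-(Ke_t)_j$. With (8), this gives $|\Phi(e_t)|\le\mathrm{poly}\cdot\Gamma^4\nu^2$.

Summing over $t$, and using Cauchy–Schwarz for $\Delta$, we get
$$\mathcal D\le\mathrm{poly}\cdot(\Gamma^4\nu^2+M\epsilon\Delta^2),\qquad\Delta^2\le\mathrm{poly}\cdot\Gamma^4\nu^2+2M\mathcal D.$$
For large $C_3$ it follows that $\mathcal D\le\mathrm{poly}\cdot\Gamma^4\nu^2$ and $\Delta\le\mathrm{poly}\cdot M\nu$. The variations in (9) are then at most $\nu/2$.

*Lower bound on $\mathcal D$.* Let $t\le a'-m_0$ be one of the times being counted. More than $k$ indices change label in $[t,t+m_0]$. So one of them, say $j$, has defect at least $\nu$ at time $t$. Note that $j\in J$. When its label changes, at some time $s$, either $\lambda_j$ or $w_j$ has moved by at least $\nu$. By (9), $\|e_s-e_t\|\ge\nu/\mathrm{poly}$.

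So the $m_0$ steps after $t$ contribute at least $\nu^2/(\mathrm{poly}\cdot m_0)$ to $\mathcal D$. Each step is counted at most $m_0$ times. Comparing with the upper bound proves the lemma. ∎

**Proof of Theorem 3.** By Lemmas 6 and 7, a quiet window needs at most $(n+1)^{2r}=e^{O(k)}$ anchors. By (7), $\nu_t$ takes at most $\mathrm{poly}$ dyadic scales. Choose $M=\mathrm{poly}\cdot e^{O(k)}$ larger than the product of these two numbers and of the bound in Lemma 8. Then no subwindow of $M$ points satisfies (8) for all the anchors.

For each of the $2n$ functions $\phi$ of each anchor, cut the range of $F_t$ at the isolated solutions of $|\phi|+\nu_*=\nu_*(1+\epsilon)^i$, $i=0,1,\dots$. This gives $\mathrm{poly}\cdot e^{O(k)}/\epsilon$ intervals, and (8) holds within each. Since $F_t$ is monotone, each interval contains fewer than $M$ times. So a quiet window has at most $\mathrm{poly}\cdot e^{O(k)}$ points, as required. ∎

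## C Lower bounds

### C.1 A counter with independent normals

A *local system* of size $m$ is a pair $(G,p)$, where $p\in\mathbb R^m$ and $G$ is symmetric with spectrum in $[1/2,2]$. It *counts to $2^k$* if there are a Lipschitz path $z:[0,1]\to\mathbb R^m_{\ge0}$, a measurable $\lambda:[0,1]\to[0,1]^m$ and $h>0$ such that:

- $z_i\lambda_i=0$ for all $i$;
- the *residual* $\dot z-G\lambda-p$ has norm at most $h/100$ almost everywhere;
- some coordinate of $z$ goes from $0$ to at least $h$ and back $2^{k-1}$ times.

**Lemma 9.** For each $k\ge1$, some local system $(G^0,p^0)$ of size $N=2k+1$ counts to $2^k$ with zero residual and $h\ge e^{-O(k)}$. It has unit diagonal, $\|G^0-I\|\le1/4$ and $\|p^0\|_\infty\le1/2$.

*Proof.* Let $q>0$ be a small absolute constant. Put $\alpha=3q/2$ and $\beta=\alpha(1-\alpha q/2)$. For $0\le j\le k$ put $\bar\mu_j=q^j$ and $\pi_j=2\bar\mu_j-\alpha\bar\mu_{j+1}$, where $\bar\mu_{k+1}=0$.

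Let $s_j(t)$ be the $j$-th binary digit of $t\in[0,1)$, with $s_0=0$. Define
$$\mu_{k+1}=0,\qquad\mu_j=s_{j+1}(\pi_j+\alpha\mu_{j+1}).$$
The function $\mu_j$ depends only on the digits after $s_j$. Its mean is $\bar\mu_j$, and $\mu_j=s_{j+1}(2+O(q^2))q^j$.

Level $j\ge1$ has two indices $a_j,b_j$, and level $0$ has the single index $b_0$. Put
$$\lambda_{a_j}=s_j\mu_j,\qquad\lambda_{b_j}=(1-s_j)\mu_j,\qquad p_{a_j}=\alpha\pi_{j-1}-\pi_j,\qquad p_{b_j}=-\pi_j.$$
The nonzero entries of the symmetric matrix $G$ are as follows:

- $G_{a_ja_j}=1+\alpha^2$, $\;G_{b_jb_j}=1$ and $G_{a_jb_j}=\chi_j$;
- each index of level $j-1$ has entry $-\alpha$ with $a_j$ and entry $\beta$ with $b_j$.

Here $\chi_j$ is defined by
$$(1-\chi_j)\bar\mu_j=\alpha\pi_{j-1}-\pi_j+\beta\bar\mu_{j+1}.$$
Thus $\chi_j=O(q^2)$ and $\|G-I\|=O(q)$.

Put $\omega_j=(1-s_{j+1})(\pi_j-\beta\mu_{j+1})$. Level $j+1$ contributes $(-\alpha s_{j+1}+\beta(1-s_{j+1}))\mu_{j+1}=\pi_j-\mu_j-\omega_j$ to each row of level $j$. Substituting, $\dot z=G\lambda+p$ reads $\dot z_{b_0}=-\omega_0$ and, for $j\ge1$,
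$$\dot z_{a_j}=-\omega_j+(1-s_j)\big[\alpha\pi_{j-1}-(1-\chi_j)\mu_j\big],$$
$$\dot z_{b_j}=-\omega_j+s_j\big[\beta(\pi_{j-1}+\alpha\mu_j)-(1-\chi_j)\mu_j\big].$$

Both functions have period $2^{1-j}$. The first has mean zero by the choice of $\chi_j$. So does the second, because $\beta(\pi_{j-1}+\alpha\bar\mu_j)=2\beta\bar\mu_{j-1}=\alpha\pi_{j-1}$.

The table gives their values on the four quarters of a period, in units of $q^j$ and up to $O(q^2)$. The zeros are exact.

| $(s_j,s_{j+1})$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\dot z_{a_j}$ | $1$ | $1$ | $-2$ | $0$ |
| $\dot z_{b_j}$ | $-2$ | $0$ | $1$ | $1$ |

Each therefore has a nonnegative periodic primitive that vanishes on the quarter where the corresponding multiplier is positive. Similarly, $z_{b_0}$ decreases on $[0,1/2]$ and can be taken to vanish afterwards. The coordinate $z_{a_k}$ makes $2^{k-1}$ oscillations of height $e^{-O(k)}$.

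Finally, divide each $z_i$ and multiply each $\lambda_i$ by $\sqrt{G_{ii}}$, which makes the diagonal equal to one. Then multiply $z$, $\lambda$ and $p$ by $1/8$. ∎

### C.2 Realizing a local system by a point cloud

Let $(G,p)$ be a local system of large size $m\le\min(n,d)/16$, with unit diagonal, $\|G-I\|\le1/3$ and $\|p\|_\infty\le1$. View $\mathbb R^m$ as a subspace of $\mathbb R^d$, and let $u,u'$ be orthonormal vectors orthogonal to it. The instance $X(G,p)$ consists of:

- the columns $x_1,\dots,x_m$ of $G^{1/2}$, which are unit vectors;
- two *outliers* $x_\pm=v/2+u\pm\beta_0u'$, where $v=G^{-1/2}p$;
- a *guard* $-(1-n^{-3})u$;
- $n-m-3$ equal *fillers*, one of them $x_n$, chosen so that $\bar x=0$.

The fillers have norm at most $4\sqrt m/n$. Choose $\beta_0>0$ so that $V=1/\theta$. Then $n/4\le\beta_0^2\le n/\theta$.

By (1), $f_i(0)=\frac{1-\theta}2(\|x_i\|^2-1)$. So the origin lies on the spheres $1,\dots,m$, outside those of the outliers, and inside all the others.

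For an instance near $X(G,p)$ we define a *base point* $y^0$ in two ways.

**(I)** Let $y^0$ be the point of $\mathbb R^m$ near the origin where $f_1=\dots=f_m=0$.

**(II)** Translate $x_n$ by the small vector $\zeta\in\mathbb R^m$ that makes $f_1(\bar x)=\dots=f_m(\bar x)=0$, and let $y^0=\bar x$.

At $X(G,p)$, the differentials of these equations are
$$y\mapsto-(\langle x_i,y\rangle)_i\qquad\text{and}\qquad\zeta\mapsto-\tfrac{1-\theta}n(\langle x_i+\theta x_n,\zeta\rangle)_i.$$
Both have inverses of norm $n^{O(1)}$, since $\sqrt m\,\|x_n\|\le1/4$. By the implicit function theorem, both constructions are analytic on a ball of radius $n^{-O(1)}$ in $(\mathbb R^d)^n$. Their first two derivatives are at most $n^{O(1)}$ there, independently of $d$. The same theorem lets us prescribe any sufficiently small values of $f_1,\dots,f_m$ in place of zero.

The *local system of the instance* is
$$\tilde G_{ij}=\langle y^0-x_i,y^0-x_j\rangle,\qquad\tilde p_i=\langle y^0-x_i,\ 2y^0-x_+-x_-\rangle\qquad(i,j\le m).$$
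For $X(G,p)$ itself it is $(G,p)$.

For a pattern $P$ on $\{1,\dots,m\}$, let $\tilde\lambda^P$ agree with $P$ on the bound indices and make $\tilde G\lambda+\tilde p$ vanish on the free ones. The system is *nondegenerate* if $(\tilde G\tilde\lambda^P+\tilde p)_i\ne0$ for every $P$ and every bound $i$. In that case no free coordinate of any $\tilde\lambda^P$ equals $0$ or $1$.

Nondegeneracy holds for almost every instance in the ball. Indeed, these finitely many quantities are analytic in the instance. None vanishes identically, as one sees by varying $p_i$ in $X(G,p)$.

**Lemma 10.** Consider an instance within $n^{-C}$ of $X(G,p)$, for a large constant $C$. Suppose that its local system is nondegenerate and counts to $2^k$.

- In case (I), there is a $1/(2\sqrt m)$-transverse run with $2^k-1$ steps.
- In case (II), there is such a run from $\bar x$, after an arbitrarily small further translation of $x_n$.

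*Proof.* Let $z,\lambda,h$ witness the counting. For small $\varepsilon>0$, arrange that $f_i=-\varepsilon z_i(0)$ at the starting point for all $i\le m$.

Near $y^0$ only the spheres $1,\dots,m$ are met, and all points are $1/(2\sqrt m)$-transverse. By (3), the first $m$ coordinates of $\lambda^P(F(y))$ and of the corresponding $w$ tend to $\tilde\lambda^P$ and $\tilde G\tilde\lambda^P+\tilde p$ as $y\to y^0$ and $\varepsilon\to0$. By nondegeneracy, the following hold in a fixed neighborhood of $y^0$ whenever the solver selects a pattern $P$.

1. The arc enters its cell, and each of $f_1,\dots,f_m$ is monotone along it.
2. Until the arc leaves the cell, $\lambda^P(F(y))$ keeps the pattern $P$, so it lies in $\mathcal M(y)$.
3. The vector $g(\lambda^P(F(y)),y)$ is the gradient of $F$ restricted to the cell, so its opposite points along the arc. It is nonzero, since its $u$-coordinate is close to $-2$.

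The solver never jumps to its target in this neighborhood. To see this, first take the instance $X(G,p)$. The mean $\bar x_P$ of the points labelled $1$ has $u$-coordinate at least $2/n$. It is the target when no index is free.

Otherwise the target is $o+R\,e/\|e\|$. Here $o\in\mathbb R^m$ and $R\ge1/(2\sqrt m)$ are the center and radius of $\Sigma_t$. The vector $e$ is the component of $\bar x_P-o$ orthogonal to the affine hull of the free points, and $\|e\|\le\sqrt n$.

In both cases the target has $u$-coordinate at least $n^{-2}$. But the cell lies in the ball of the guard, where that coordinate is at most $n^{-3}$. These margins survive a perturbation of size $n^{-C}$.

Thus, on the time interval $[0,\varepsilon]$, the solver traces a path with $\dot y=-g(\lambda',y)$ and $\lambda'\in\mathcal M(y)$. This path has finitely many arcs by Theorem 1(a). Put $z'_i(t)=-f_i(y(\varepsilon t))/\varepsilon$. With $\lambda'$ restricted to its first $m$ coordinates,
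$$\dot z'=\tilde G\lambda'+\tilde p+o(1)\quad\text{as }\varepsilon\to0,\qquad z'(0)=z(0),\qquad\langle z'-z,\lambda'-\lambda\rangle\le0.$$

We now apply the usual contraction estimate for monotone flows [15]. Differentiating $(z'-z)^T\tilde G^{-1}(z'-z)$ gives $\|z'-z\|\le2(h/100+o(1))\le h/10$ on $[0,1]$. So one of the $f_i$ has at least $2^k$ intervals of monotonicity. The path therefore has at least $2^k$ arcs, of which all but the last are complete steps. ∎

**Proof of Theorem 1(b).** Take the largest $k$ with $2k+1\le\min(n,d)/16$. For a generic $p$ very close to $p^0$, the system $(G^0,p)$ is nondegenerate and still counts to $2^k$. Apply Lemma 10(II) to $X(G^0,p)$. ∎

### C.3 Repairing the counter after the noise

**Proof of Theorem 4.** Let $(G^0,p^0)$, $N$ and $h$ be as in Lemma 9, and put $\delta=h/1000\ge e^{-O(k)}$. Let $\ell=C_4N^2$ for a large integer $C_4$. Take the largest $k$ such that
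$$m:=N+2N\ell\le\min(n,d)/16.$$
Then $k=\Theta(\min(n,d)^{1/3})$.

*The tuners.* We add $2N\ell$ indices $(i,l,\pm)$, with $i\le N$ and $l\le\ell$, called *tuners*. Let $\gamma=(\gamma_{ilj})_{0\le j\le i}$ be a standard Gaussian vector. Its dimension is at most $n^2/4$. Put $\tau=n^{-3}$, $\vartheta=1-\ell\tau^2$ and $\tau'=n^{-C_5}$, with $C_5$ large. Define $(G,p)$ as follows.

- On the counter indices, $G=\vartheta G^0+\ell\tau^2I$ and $p=\vartheta p^0-\frac12\ell\tau\mathbf 1$.
- On the tuners, $G=I$ and $p_{(i,l,\pm)}=-\frac12\pm\tau'\gamma_{il0}$.
- The entry of $G$ between $(i,l,\pm)$ and a counter index $j$ is $\tau[j=i]\pm\tau'\gamma_{ilj}$ if $j\le i$, and zero if $j>i$.

A sign vector $s\in\{\pm1\}^{N\times\ell}$ selects a set $\mathcal T$ containing one tuner of each pair. Write $\mathcal K$ for the set of counter indices. Eliminating $\mathcal T$ from a local system gives
$$G^s=G_{\mathcal{KK}}-G_{\mathcal{KT}}G_{\mathcal{TT}}^{-1}G_{\mathcal{TK}},\qquad p^s=p_{\mathcal K}-G_{\mathcal{KT}}G_{\mathcal{TT}}^{-1}p_{\mathcal T}.$$

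Put $Y^s_{ij}=\ell^{-1/2}\sum_ls_{il}\gamma_{ilj}$. For the system just defined, up to terms quadratic in $\tau'\gamma$,
$$G^s_{ij}=\vartheta G^0_{ij}-\tau\tau'\sqrt\ell\,(1+[i=j])\,Y^s_{ij}\qquad(1\le j\le i),$$
$$p^s_i=\vartheta p^0_i+\tfrac12\tau'\sqrt\ell\sum_{i'\ge i}Y^s_{i'i}-\tau\tau'\sqrt\ell\,Y^s_{i0}.$$
So the first order term is $\tau'\mathcal A(Y^s)$, where $\mathcal A$ is a triangular linear isomorphism that does not depend on $s$. Both $\mathcal A$ and its inverse have norm $n^{O(1)}$.

Now add to $X(G,p)$ a fixed noise vector of norm at most $\tau'^2$. Take the local system $(\tilde G,\tilde p)$ of the result, by (I) or by (II). All maps involved have first and second derivatives $n^{O(1)}$. By Taylor's formula,
$$(\tilde G^s,\tilde p^s)=\vartheta(G^0,p^0)+\tau'\mathcal A\big(Y^s+\mathrm{err}_s(\gamma)\big),\tag{10}$$
where $\mathrm{err}_s$ and its differential have norm at most $n^{-10}$ for $\|\gamma\|\le2n$.

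Call $s$ *good* if $\|Y^s+\mathrm{err}_s\|_\infty\le\delta$. If some $s$ is good, then $(\tilde G,\tilde p)$ counts to $2^k$, with the following witnesses.

- On $\mathcal K$, use the multipliers $\lambda_{\mathcal K}$ of Lemma 9 and the path $\vartheta z$.
- On $\mathcal T$, use $z=0$ and $\lambda_{\mathcal T}=-\tilde G_{\mathcal{TT}}^{-1}(\tilde p_{\mathcal T}+\tilde G_{\mathcal{TK}}\lambda_{\mathcal K})$. Its entries are $\frac12+o(1)$.
- On the other tuners, use $\lambda=0$ and integrate the equation from a large initial value.

The residual is supported on $\mathcal K$. By (10) it is at most $\delta$ when $C_5$ is large.

*Existence of a good sign vector.* Keep the noise fixed and let $\gamma$ be random. Multiply each $\mathrm{err}_s$ by a smooth cutoff equal to $1$ for $\|\gamma\|\le n$ and to $0$ for $\|\gamma\|\ge2n$. This changes nothing on the event $\|\gamma\|\le n$, which has probability $1-o(1)$.

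The errors can be ignored for the following reason. Let $B$ be a surjective linear map with singular values at least $1/n$, and let $B^+$ be its pseudo-inverse. Let $e$ have $C^1$ norm $O(n^{-10})$ and vanish for $\|\gamma\|\ge2n$. Then $\Psi(\gamma)=\gamma+B^+e(\gamma)$ is a diffeomorphism with $B\Psi(\gamma)=B\gamma+e(\gamma)$. Its Jacobian is $1+o(1)$ uniformly, and so is the ratio of the Gaussian densities at $\gamma$ and $\Psi(\gamma)$. Hence $B\gamma+e(\gamma)$ and $B\gamma$ give every set the same probability, up to a factor $1+o(1)$.

The vector $Y^s$ is standard Gaussian. So $s$ is good with probability $(1+o(1))P_1$, where $P_1=\mathbb P(\|Y^s\|_\infty\le\delta)$.

For two sign vectors put $r_i=\ell^{-1}\sum_ls_{il}s'_{il}$. The pairs $(Y^s_{ij},Y^{s'}_{ij})$ are independent, with correlation $r_i$. Drop the conditions on $s'$ in the rows where $|r_i|=1$. The remaining linear map has singular values at least $\sqrt{2/\ell}\ge1/n$. Bounding Gaussian densities by their maxima, we get
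$$\mathbb P(s\text{ and }s'\text{ are good})\le(1+o(1))\,P_1^2\prod_{i\le N}\psi(r_i).$$
Here $\psi(r)=(1-r^2)^{-(N+1)/2}$ for $|r|<1$, and $\psi(\pm1)=(2/\delta)^{N+1}$.

For a uniformly random $s'$, the $r_i$ are independent averages of $\ell$ signs. We have $\psi(r_i)\le e^{(N+1)r_i^2}$ when $r_i^2\le1/2$, and $\psi(r_i)\le(2/\delta)^{N+1}$ always. The standard subgaussian bounds give
$$\mathbb E\,\psi(r_i)\le\Big(1-\frac{2(N+1)}\ell\Big)^{-1/2}+2e^{-\ell/4}(2/\delta)^{N+1}=1+O(N/\ell)$$
for large $C_4$. So the product has mean $e^{O(1/C_4)}$. By the second moment inequality, a good $s$ exists with probability at least $0.98$.

*Conclusion.* Divide all points by $\sqrt{n/\theta}$, which puts $X(G,p)$ in the unit ball and keeps the transversality margin above $n^{-2}$. Let $\sigma\le n^{-C}d^{-1/2}$ with $C$ large. Then the noise, measured before this division, has norm at most $\tau'^2$ with probability $1-o(1)$.

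So with probability at least $0.95$ over $\gamma$ and the noise, $\|\gamma\|\le n$ and the local systems of both (I) and (II) are nondegenerate and count to $2^k$. Fix a $\gamma$ for which this has probability at least $0.9$ over the noise. Lemma 10 gives (a) and (b). In (b) the point $x_n$ moves by at most $n^{O(1)}\tau'^2\le1/n$. ∎

## D The hinge loss

**Proof of Theorem 5.** Put $f_i=1-\langle x_i,y\rangle$, $g(\lambda)=-\sum_i\lambda_ix_i$, $K_{ij}=\langle x_i,x_j\rangle$ and $w=K\lambda$. Take $L=nd/\sigma$. The points are almost surely independent. A trajectory is polygonal. Let $y_t$ be the starting points of its segments, and $\lambda_t$ the multipliers of least subgradient norm at these points.

*Upper bound.* We have $\lambda_t\in\mathcal M(y_{t+1})$. So the sign conditions of Lemma 2 hold, and so does (4) without its first term. The energy depends only on the pattern and decreases strictly. Hence no pattern repeats, which replaces Lemma 3 and Theorem 1(a).

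Outside a negligible event, $u^TKu\ge\|u\|^2/\mathrm{poly}$ for all $u\in\mathbb R^n$. This replaces (5), with no need for a margin.

Call a pattern admissible if it has a label $1$, which is the case whenever $g_t\ne0$. In Lemma 4, the vector $\sum_j\lambda_jx_j$ is now the projection of the sum of the points labelled $1$ onto the orthogonal complement of the free points. It is known after the same conditioning, and its norm is at least $1/\mathrm{poly}$. Each point of $D$ must therefore fall in a known slab of width $\mathrm{poly}\cdot\delta$. A union bound over the $3^n$ patterns proves the lemma.

Lemma 5 holds because $w_{t,i}=-\langle x_i,g_t\rangle$. Section B.2 then applies with $h_i=0$. The maps $\lambda^A$ and $w^A$ are now constant, so (8) is automatic.

*Lower bound.* Realize $(G,p)$ by the columns of $G^{1/2}$, the point $x_{m+1}=G^{-1/2}p+u$, and further orthonormal points orthogonal to all of these. The local system of a nearby instance is $\tilde G_{ij}=\langle x_i,x_j\rangle$, $\tilde p_i=\langle x_i,x_{m+1}\rangle$. Section C.3 applies unchanged and makes it count to $2^k$, with $k=\Theta(n^{1/3})$.

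Since the points are independent, we can prescribe all the $f_i$ at the start. Take $f_i=-z_i(0)$ for $i\le m$, take $f_{m+1}$ very large, and take the others very negative. On $[0,1]$, the vector $z'=-(f_i)_{i\le m}$ then satisfies $\dot z'=\tilde G\lambda'+\tilde p$. The contraction estimate in Lemma 10 shows that the trajectory has at least $2^k$ segments. ∎
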